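\documentclass[12pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bs}{\bm{\beta}^\star}
\newcommand{\bo}{\bm{\beta}^{\mathrm{or}}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\hS}{\widehat{\bm{\Sigma}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{First-order methods for max-affine regression without sub-Gaussianity or anti-concentration}
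\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent (GD) and mini-batch stochastic gradient descent (SGD) for fitting a maximum of $k$ affine functions by least squares. Kim and Lee established local linear convergence for sub-Gaussian, anti-concentrated covariates and sub-Gaussian noise. We prove it for the same algorithms, with no clipping or trimming, when the covariates and the noise have only $q>2$ moments. Anti-concentration is replaced by a margin condition at a single scale. The iterates approach the least squares estimator that knows the true partition, up to a remainder that is of lower order under a polynomial margin condition. For SGD the guarantee holds with high probability and for every batch size. For $k=3$, we show that the radius of our basin is optimal up to a constant, that our noiseless sample size is necessary for contraction up to logarithms, and that two moments give no uniform basin. In the original sub-Gaussian setting, the factor multiplying the dimension in the noiseless sample size drops to its fourth root, and the relative radius of the basin grows to its square root.
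\end{abstract}

\section{Introduction}

In \emph{max-affine regression} one observes independent copies $\{(\bx_i,y_i)\}_{i=1}^n$ of a pair that obeys
\begin{equation}\label{eq:model}
y=\max_{j\in[k]}\ip{\bxi}{\bs_j}+z,\qquad \bxi=[\bx;\,1]\in\R^p,\quad p=d+1,
\end{equation}
where $\bx\in\R^d$ is the covariate, $z$ is noise, and $k\ge2$ is known. Real phase retrieval and regression of a rectified linear unit are instances with $k=2$. The parameter $\bs=[\bs_1;\dots;\bs_k]$ is usually estimated by applying an iterative method to the nonconvex loss
\begin{equation}\label{eq:loss}
\ell(\bb)=\frac1{2n}\sum_{i=1}^n\Big(y_i-\max_{j\in[k]}\ip{\bxi_i}{\bb_j}\Big)^2.
\end{equation}

Ghosh et al.\ \cite{G19,G22} analyzed the alternating minimization (AM) method of Magnani and Boyd \cite{MB}. Kim and Lee \cite{KL} then analyzed GD and mini-batch SGD. These results assume sub-Gaussian covariates and noise, and they assume that the covariates put little mass near every hyperplane, at every scale. This rules out polynomial tails as well as discrete designs.

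In this paper, we show that the first-order methods need much less, and we determine the effect of heavy tails on their basin of attraction. We compare the gradient of \eqref{eq:loss} with that of the linear regression problem in which the maximizing index of each sample is revealed. The two differ only on mislabeled samples. A single bound on the norms of small submatrices of the design controls both the number of these samples and their influence.

\subsection{Main results}

For $q<\infty$ let $\|X\|_{(q)}=(\E|X|^q)^{1/q}$. To treat light tails in the same statements, we let $\|X\|_{(\infty)}$ denote the \emph{sub-Gaussian} norm $\inf\{a>0:\E e^{X^2/a^2}\le2\}$.

\begin{assumption}[Moments]\label{as:mom}
For some $q\in(2,\infty]$, every unit vector $\bv\in\R^p$ satisfies $\|\ip{\bxi}{\bv}\|_{(q)}\le L$. Conditionally on $\bx$, the noise has mean zero and $\|z\|_{(q)}\le\sigma$.
\end{assumption}

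The earlier work takes $q=\infty$ and adds the following condition. Our main theorems do not use it.

\begin{assumption}[Anti-concentration]\label{as:anti}
For all unit $\bv\in\R^d$, $b\in\R$ and $a>0$, we have $\P\big((\ip{\bx}{\bv}+b)^2\le a\big)\le(\gamma a)^\zeta$.
\end{assumption}

The $j$th \emph{cell} is the set of covariates at which the $j$th function in \eqref{eq:model} is the largest. Let $\lambda>0$ bound from below the eigenvalues of the second moment matrix of $\bxi$ restricted to each cell. The \emph{oracle estimator} $\bo$ runs ordinary least squares in each true cell.

\begin{theorem}[Informal]
Let Assumption~\ref{as:mom} hold, and let ties in \eqref{eq:model} have probability zero. There is a ball around $\bs$, whose radius depends only on $q$, $L$, $\lambda$ and one quantile of the margins between the affine functions, from which GD converges linearly to within $\tilde O(\sigma\sqrt{kd/(n\lambda)})$ of $\bs$. It suffices that this error is small compared with the radius and that $n$ exceeds $\tilde O((d/\lambda)^{q/(q-2)})$. If the margins have polynomially decaying mass near zero, GD is asymptotically equivalent to $\bo$.
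\end{theorem}

The second requirement falls to $\tilde O(d/\lambda)$ when $q=\infty$. It is also nearly linear in $d$ for any $q>2$ if $\|\bx\|_2^2=\tilde O(d)$ and the noise is sub-Gaussian.

\begin{theorem}[Informal]
Under the same conditions, mini-batch SGD with any batch size and a suitable constant step size reaches the error bound of GD with high probability.
\end{theorem}

The results are also new under the assumptions of \cite{KL}. Let every cell have probability at least $\pi_{\min}$, let the slopes $(\bs_j)_{1:d}$ be at least $\kappa$ apart, and put $\pi_\zeta=\pi_{\min}^{1+1/\zeta}$. Up to logarithms, the guarantees for GD compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & \cite[Theorem 2.1]{KL} & Corollary~\ref{cor:sg}\\ \hline
Noiseless sample size & $(k/\pi_\zeta)^4\,d$ & $(k/\pi_\zeta)\,d$\\
Radius of the basin & $\kappa(\pi_\zeta/k)^{1/\zeta}$ per block & $\kappa(\pi_\zeta/k)^{1/(2\zeta)}$\\
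Final error & $\sigma(k/\pi_\zeta)\sqrt{d/n}$ & $\sigma\sqrt{k/\pi_\zeta}\,\sqrt{d/n}$
\end{tabular}
\end{center}
The error listed for \cite{KL} is the one its argument yields. The bound stated there has no dependence on $\pi_{\min}$, and Appendix~\ref{app:KL} shows that no estimator can satisfy it. For $\zeta=1/2$ and $\pi_{\min}\asymp1/k$, the sample size improves from $k^{16}d$ to $k^4d$, and to $k^3d$ for a fixed ground truth. Section~\ref{sec:lower} shows that none of the three exponents of $\pi_\zeta$ in our guarantee can be improved.

\subsection{Related Work}

\noindent\textbf{Relation to other results on piecewise linear regression: }
The closest work is \cite{KL}, and our references are to its arXiv version of August 2023. Kanj, Kim and Lee \cite{KKL} treat sparse slopes, with a separate adaptive step size for each block. Kanj and Lee \cite{KL26} analyze a block method for differences of max-affine functions whose two partitions satisfy an overlap condition. Their sample size has the same factor $(k/\pi_\zeta)^4d$. Both papers keep sub-Gaussianity and anti-concentration. For the related problem of fitting support functions in fixed dimension, Soh and Chandrasekaran \cite{SC} proved asymptotic normality of the global least squares estimator. Our oracle equivalence concerns the iterates of GD and allows the dimension to grow.

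\medskip
\noindent\textbf{Relation to phase retrieval and single neurons: }
Tan and Vershynin \cite{TV} controlled wrongly signed measurements through the largest eigenvalue of a worst-case partial sum of outer products. This idea is used in \cite{G19,KL}, and we use it too. Stopping a stochastic method when it leaves the basin goes back to \cite{TV,JG}. SGD for a single neuron with more than four moments is considered in \cite[Appendix H.3]{SN}.

\medskip
\noindent\textbf{Relation to classification and covariance estimation: }
Our margin condition is a one-scale version of that of Mammen and Tsybakov \cite{MT}. Partial sums of heavy-tailed outer products were bounded by decoupling in \cite{V12,Ti}. We instead use the Gaussian smoothing argument from PAC-Bayesian margin bounds \cite{LS,Mc}. The hyperbolic cosine estimate in our analysis of SGD is due to Pinelis \cite{Pi}.

\subsection{Organization and Notation}

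Sections~\ref{sec:gd} and \ref{sec:sgd} state the results for GD and SGD. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, and $a\vee b$ and $a\wedge b$ for the maximum and the minimum. The Euclidean and spectral norms are $\|\cdot\|_2$ and $\|\cdot\|$. The vector $\bm e_j\otimes\bxi\in\R^{kp}$ has $\bxi$ in block $j$ and zeros elsewhere. Constants $c,C,C',C_1,\dots$ are positive and depend only on $q$ and $L$, and also on $\gamma$ and $\zeta$ where Assumption~\ref{as:anti} is in force. Unnumbered constants may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants. The symbol $\tilde O$ also hides logarithms and the dependence on the failure probability.

\section{Convergence analysis of gradient descent}\label{sec:gd}

Let $J_{\bb}(\bx)$ be the smallest index that maximizes $\ip{\bxi}{\bb_j}$. We abbreviate $J_i=J_{\bb}(\bx_i)$ and $J_i^\star=J_{\bs}(\bx_i)$. With a step size $\mu>0$, GD computes
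\begin{equation}\label{eq:gd}
\bb^{t+1}=\bb^t-\mu\nabla\ell(\bb^t),\qquad \nabla\ell(\bb)=\frac1n\sum_{i=1}^n\bm G_i(\bb),
\end{equation}
where $\bm G_i(\bb)=(\ip{\bxi_i}{\bb_{J_i}}-y_i)\,\bm e_{J_i}\otimes\bxi_i$. Define
\[
\bH_j=\frac1n\sum_{i:J_i^\star=j}\bxi_i\bxi_i^\top,\qquad \bH=\mathrm{diag}(\bH_1,\dots,\bH_k),\qquad \hS=\frac1n\sum_{i=1}^n\bxi_i\bxi_i^\top.
\]
Note that $\|\bH\|\le\|\hS\|$. The oracle estimator is
\begin{equation}\label{eq:oracle}
\bo=\bs+\bH^{-1}\,\frac1n\sum_{i=1}^nz_i\,\bm e_{J_i^\star}\otimes\bxi_i.
\end{equation}

The ground truth enters through two conditions. The first says that each cell determines its affine function:
\begin{equation}\label{eq:lambda}
\bS_j:=\E\big[\one_{\{J_{\bs}(\bx)=j\}}\bxi\bxi^\top\big]\succeq\lambda\bI,\qquad j\in[k].
\end{equation}
The last diagonal entry of $\bS_j$ is the probability of the cell, so $\lambda\le1/k$. The second concerns the margins $\phi_j(\bx)=\ip{\bxi}{\bs_j}-\max_{l\ne j}\ip{\bxi}{\bs_l}$. For one pair $\tau>0$, $\epsilon\in(0,1)$, we require
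\begin{equation}\label{eq:margin}
\P(|\phi_j(\bx)|<\tau)\le\epsilon,\qquad j\in[k].
\end{equation}
To the level $\epsilon$ we attach
\[
T=T(\epsilon)=\begin{cases}\epsilon^{-1/q},&q<\infty,\\ \sqrt{\log(e/\epsilon)},&q=\infty,\end{cases}\qquad\qquad\omega=\epsilon T^2.
\]
Up to a constant, $\omega$ bounds the second moment that an event of probability $\epsilon$ can carry in any direction.

Fix $\delta\in(0,1/e)$ and $n\ge p$. Put $w=1\vee(|z|/\sigma)$, with $w=1$ if $\sigma=0$. Let $M\ge T$ be any number such that
\begin{equation}\label{eq:M}
\P(w\|\bxi\|_2>M)\le\frac{\delta}{100n}.
\end{equation}
The effective dimension is
\[
D=\begin{cases}M^2\log^2(n/\delta),&q<\infty,\\ T^2\big(p\log(en/p)+\log(k/\delta)\big),&q=\infty,\end{cases}
\]
and the two error scales are
\[
\cE=\sigma\sqrt{\frac{kp+\log(1/\delta)}{n\lambda}},\qquad \cE'=\sigma\sqrt{\frac{kp\log(en/p)+\log(1/\delta)}{n\lambda}}.
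\]

\begin{theorem}\label{thm:gd}
There exist constants $c,C,C'$ with the following property. Suppose that Assumption~\ref{as:mom}, \eqref{eq:lambda} and \eqref{eq:margin} hold with $\omega\le c\lambda$. Put $R=c\tau/T$, and suppose that
\begin{equation}\label{eq:n}
n\ge CD/\omega\qquad\text{and}\qquad C\cE'\le R.
\end{equation}
Then the following holds with probability at least $1-\delta$. We have $\|\hS\|\le C'$ and $\|\bo-\bs\|_2\le C'\cE$. For every $\bb^0$ with $\|\bb^0-\bs\|_2\le R$ and every $\mu\in(0,1/\|\hS\|]$, the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:main}
\|\bb^t-\bo\|_2\le\Big(1-\frac{\mu\lambda}4\Big)^t\|\bb^0-\bo\|_2+C'\sqrt{\frac\omega\lambda}\;\cE',\qquad t\ge0.
\end{equation}
If $q=\infty$ and $D$ is replaced by $T^2(kp\log(en/p)+\log(k/\delta))$, then these conclusions, with $\cE'$ in place of $\cE$, hold on one event for all $\bs$ that satisfy \eqref{eq:lambda} and \eqref{eq:margin}.
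\end{theorem}
\begin{proof}
See Appendix~\ref{app:gd}.
\end{proof}

Without noise, $\bo=\bs$ and \eqref{eq:main} gives exact recovery. We make three remarks on the hypotheses.

\begin{itemize}
\item First, if ties have probability zero, then for every $\epsilon$ some $\tau>0$ satisfies \eqref{eq:margin}. Discrete designs can have a dimension-free $\tau$. For example, let $\bx$ be uniform on $\{\pm1\}^d$ and let every difference $\bm a$ of two slopes satisfy $\|\bm a\|_\infty\le c\epsilon\|\bm a\|_2/k$. Then the Berry--Esseen theorem gives \eqref{eq:margin} with $\tau=\kappa\epsilon/(2k)$.

\item Second, \eqref{eq:M} is not an additional assumption. For $q<\infty$, Minkowski's inequality gives $\E(w\|\bxi\|_2)^q\le2L^qp^{q/2}$, so we may take $M=L\sqrt p\,(200n/\delta)^{1/q}$. With $\omega=c\lambda$, the first condition in \eqref{eq:n} becomes
\begin{equation}\label{eq:nheavy}
n^{1-2/q}\ge C\delta^{-2/q}\,\frac p\lambda\,\log^2(n/\delta).
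\end{equation}
This implies $n\ge1/\epsilon$ and hence $M\ge T$.

\item Third, under Assumption~\ref{as:anti} a union bound gives $\P(|\phi_j(\bx)|<\tau)\le k(\gamma\tau^2/\kappa^2)^\zeta$. We may then take
\begin{equation}\label{eq:R}
R\asymp\frac{\kappa\,(\epsilon/k)^{1/(2\zeta)}}{T(\epsilon)}.
\end{equation}
For $q<\infty$ and $\omega=c\lambda$, this is $R\asymp\kappa\,k^{-1/(2\zeta)}\lambda^{(q+2\zeta)/(2\zeta(q-2))}$.
\end{itemize}

The next corollary specializes the theorem to the setting of \cite{KL}. Put $l_\pi=\log(e/\pi_{\min})$.

\begin{corollary}\label{cor:sg}
Let Assumption~\ref{as:mom} hold with $q=\infty$, and let Assumption~\ref{as:anti} hold. Put $R=c\kappa\, l_\pi^{-1/2}\big(\pi_\zeta/(kl_\pi^2)\big)^{1/(2\zeta)}$, and suppose that
\[
n\ge C\,\frac{l_\pi}{\pi_\zeta}\Big(l_\pi\vee\frac{\sigma^2}{R^2}\Big)\big(kp\log(en/p)+\log(k/\delta)\big).
\]
With probability at least $1-\delta$, the following holds for all $\bs$ with cell probabilities at least $\pi_{\min}$ and slopes at least $\kappa$ apart. If $\|\bb^0-\bs\|_2\le R$ and $\mu=1/\|\hS\|$, then for all $t\ge0$,
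\[
\|\bb^t-\bs\|_2\le\Big(1-\frac{c\pi_\zeta}{l_\pi}\Big)^t\|\bb^0-\bs\|_2+C'\sigma\sqrt{\frac{l_\pi\big(kp\log(en/p)+\log(1/\delta)\big)}{n\pi_\zeta}}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:gd}.
\end{proof}

Covering a bounded interval by short ones shows that Assumption~\ref{as:anti} forces $\zeta\le1/2$. Hence $\sqrt k\,(\pi_\zeta/k)^{1/\zeta}\le\pi_\zeta(\pi_\zeta/k)^{1/(2\zeta)}$. Up to a constant factor, our Euclidean ball therefore contains the blockwise neighborhood of \cite{KL}.

Theorem~\ref{thm:gd} can be applied a second time, with a smaller $\epsilon$, once the iterates are close to $\bs$. This removes the logarithm from the error and identifies its leading term.

\begin{corollary}\label{cor:oracle}
Consider a sequence of models indexed by $n$, with $k,q,L,\sigma,\lambda$ fixed. Suppose that $\P(|\phi_j(\bx)|<\tau)\le(\tau/\tau_0)^\alpha$ for all $j$ and all $\tau>0$, with $\tau_0,\alpha>0$ fixed. Suppose that $p=o(n)$ if $q=\infty$, and that $p\log^4n=o(n^{1-2/q})$ otherwise. Then there is $R>0$, independent of $n$, such that GD with $\mu=1/\|\hS\|$ and $\|\bb^0-\bs\|_2\le R$ satisfies
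\[
\|\bb^{t_n}-\bo\|_2=o_{\P}\big(\sqrt{p/n}\big)\qquad\text{whenever }\ t_n/\log(n/p)\to\infty.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:gd}.
\end{proof}

For independent Gaussian noise of variance $\sigma^2$, the conditional law of $\bo-\bs$ given the covariates is $\mathrm{Normal}(\bm0,\sigma^2\bH^{-1}/n)$. To first order, GD thus loses nothing by not knowing the partition, not even a constant factor.

\section{Convergence analysis of mini-batch SGD}\label{sec:sgd}

At iteration $t$, mini-batch SGD draws a multiset $I_t$ of $m$ independent uniform indices from $[n]$, independently of the data and of the past. It then sets
\begin{equation}\label{eq:sgd}
\bb^{t+1}=\bb^t-\frac\mu m\sum_{i\in I_t}\bm G_i(\bb^t).
\end{equation}

\begin{theorem}\label{thm:sgd}
Let the hypotheses of Theorem~\ref{thm:gd} hold for a fixed $\bs$, and let $m,N\ge1$ be arbitrary integers. Suppose that $\|\bb^0-\bs\|_2\le R$, that $0<\mu\le1/\|\hS\|$, and that
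\[
\chi:=\frac{\mu M^2\log(3N/\delta)}{m}\le c\Big(1\wedge\frac{\lambda R^2}{\sigma^2}\Big).
\]
Then, with probability at least $1-2\delta$, the iterates \eqref{eq:sgd} satisfy for all $t\le N$
\begin{equation}\label{eq:sgdmain}
\|\bb^t-\bo\|_2\le4\Big(1-\frac{\mu\lambda}{16}\Big)^t\|\bb^0-\bo\|_2+C\sqrt{\frac\omega\lambda}\;\cE'+C\sigma\sqrt{\frac\chi\lambda}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sgd}.
\end{proof}

In the presence of noise, \cite[Theorem 3.1]{KL} is a bound in expectation. It needs a batch size proportional to $\sigma^2d$, and it has a term of order $\sigma k\sqrt{d/m}$ that does not vanish as $n$ grows. Theorem~\ref{thm:sgd} allows $m=1$ and keeps the whole trajectory in the basin with high probability. If the step size is chosen so that $\chi\le\omega(\cE'/\sigma)^2$, the last term of \eqref{eq:sgdmain} is absorbed by the preceding one. Since $\chi$ depends on $N$ only logarithmically, the first term can still be made arbitrarily small. Hence SGD reaches the error bound of GD for every batch size.

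\section{Lower bounds}\label{sec:lower}

The examples in this section satisfy Assumption~\ref{as:anti}, so the limitations remain when anti-concentration is available. We read $1/q$ as $0$ when $q=\infty$.

\begin{theorem}\label{thm:lower}
Fix $q\in(2,\infty]$ and $\zeta\in(0,1/2]$. There are constants $L,\gamma,c,\pi_0>0$, depending only on $q$ and $\zeta$, with the following property. Let $\pi\le\pi_0$ and $\lambda_0=\pi^{1+1/\zeta}$. Each statement below holds for models with $k=3$, $\kappa=1$, $\pi_{\min}=\pi$ and $\lambda=c\lambda_0$, whose covariates satisfy Assumptions~\ref{as:mom} and \ref{as:anti}.
\begin{enumerate}
\item[(i)] \emph{Radius.} Let $\epsilon_1$ solve $\epsilon_1T(\epsilon_1)^2=\lambda_0$. There is a noiseless model with $d=2$ in which, almost surely for all large $n$, the loss has a strict local minimizer $\tilde\bb$ with $\ell(\tilde\bb)>0$ and
\[
\|\tilde\bb-\bs\|_2\le20\,\epsilon_1^{1/(2\zeta)}/T(\epsilon_1).
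\]
This point is fixed by GD and by AM. If Assumption~\ref{as:mom} is imposed only with $q=2$, its distance to $\bs$ can be made arbitrarily small while $\pi,\lambda,L,\gamma$ stay fixed.

\item[(ii)] \emph{Sample size.} Let $d\ge2$, $n\ge4$ and $n^{1-2/q}\le d/\lambda_0$. There is a noiseless model in which, with probability at least $1/3$, some $\bb^0$ with $\|\bb^0-\bs\|_2\le d^{-1/2}$ satisfies $\|\bb^1-\bs\|_2>\|\bb^0-\bs\|_2$ for every step size of GD.

\item[(iii)] \emph{Error.} Let $d\ge2$, let the noise be $\mathrm{Normal}(0,\sigma^2)$, and let $n\ge\sigma^2d^2/\lambda_0$. There is a finite family of ground truths, all within $\sigma\sqrt{d/(n\lambda_0)}$ of a common point, such that every estimator has error at least $\sigma\sqrt{d/(10n\lambda_0)}$ with probability at least $1/3$ under one of them.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

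The choice $\omega=c\lambda$ in Theorem~\ref{thm:gd} gives $\epsilon\asymp\epsilon_1$, so part (i) matches \eqref{eq:R} up to a constant, for every $q$ and $\zeta$. Part (ii) matches \eqref{eq:nheavy} and Corollary~\ref{cor:sg} up to logarithms, jointly in $d$ and $\lambda$. Below that sample size, \eqref{eq:main} cannot hold on any ball whose radius is independent of $d$. Part (iii) matches $\cE$.

\section{Discussion}\label{sec:disc}

GD and SGD converge locally for max-affine regression as soon as the data have more than two moments, and two moments do not give a uniform basin. Heavy tails shrink the basin and raise the sample size, but they leave the final error at the level of the oracle.

Several questions are not settled here. Our lower bounds have $k=3$, so they say nothing about the dependence on $k$, and they do not address the second condition in \eqref{eq:n}. Theorem~\ref{thm:lower}(ii) excludes contraction from the first step, but it does not exclude eventual convergence from fewer samples. Our definition of $M$ treats heavy-tailed noise like heavy-tailed covariates, which may be wasteful when only the noise is heavy-tailed. Finally, the results are local, as in \cite{KL}, and we do not provide an initialization.

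\appendix

\section{Tools}

The growth function $\Pi(n)$ of a class of sets is the largest number of subsets that it cuts out of $n$ points. By Sauer's lemma, a class of VC dimension at most $r$ has $\Pi(n)\le(en/r)^r$ for $n\ge r$. Half-spaces in $\R^d$ have VC dimension $d+1$, and half-spaces through the origin have VC dimension $d$.

\begin{lemma}[{Relative deviations, \cite[Theorem 5.1]{BBL}}]\label{lem:vc}
Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Let $\mathcal V$ be a class of sets with growth function $\Pi$, and put $\Xi=\log(4\Pi(2n)/\delta)$. With probability at least $1-2\delta$, every $V\in\mathcal V$ satisfies
\[
\tfrac34P(V)-4\Xi/n\le P_n(V)\le2P(V)+4\Xi/n.
\]
\end{lemma}

The cited theorem gives $P-P_n\le2\sqrt{P\Xi/n}$ and $P_n-P\le2\sqrt{P_n\Xi/n}$. The form above follows by the inequality of arithmetic and geometric means.

\begin{lemma}[{Matrix Chernoff bound, from \cite[Theorem 1.1]{Tr}}]\label{lem:chernoff}
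Let $\bm X$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $B$. With probability at least $1-2\delta$,
\begin{align*}
\lambda_{\min}(\bm X)&\ge\tfrac34\lambda_{\min}(\E\bm X)-2B\log(p/\delta),\\
\lambda_{\max}(\bm X)&\le2\lambda_{\max}(\E\bm X)+B\log(p/\delta).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:net}
Let $\bA\in\R^{r\times n}$ be fixed, and let $\bm\varepsilon$ have independent centered entries of sub-Gaussian norm at most $K$. Then $\|\bA\bm\varepsilon\|_2\le CK\|\bA\|\sqrt{r+\log(1/\delta)}$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The unit sphere of $\R^r$ has a $\frac12$-net of size at most $5^r$, and $\|\bA\bm\varepsilon\|_2$ is at most twice the maximum of $\ip{\bA^\top\bv}{\bm\varepsilon}$ over this net. Apply Hoeffding's inequality for sub-Gaussian sums and a union bound.
\end{proof}

\begin{lemma}[{after \cite{Pi}}]\label{lem:cosh}
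Let $\bm Y_1,\dots,\bm Y_m$ be independent centered random vectors with $\|\bm Y_l\|_2\le1$. For every fixed $\bm a$,
\[
\E\exp\Big\|\bm a+\sum_l\bm Y_l\Big\|_2\le\big(e^{\|\bm a\|_2}+1\big)\exp\Big(2\sum_l\E\|\bm Y_l\|_2^2\Big).
\]
\end{lemma}
\begin{proof}
At a point of norm $r$, the Hessian of $F(\bm a)=\cosh\|\bm a\|_2$ has eigenvalues $\cosh r$ and $\sinh(r)/r\le\cosh r$. Within distance one of $\bm a$, it is therefore at most $eF(\bm a)\bI$. Taylor's formula gives $\E F(\bm a+\bm Y_l)\le F(\bm a)(1+2\E\|\bm Y_l\|_2^2)$. Iterate over $l$, and use $e^r\le2\cosh r\le e^r+1$.
\end{proof}

\section{Supporting lemmas}

\subsection{Worst-case partial sums and noise terms}

\begin{lemma}\label{lem:sparse}
Let $\delta\in(0,1/e)$ and $n\ge2$. Let $\bm Z_1,\dots,\bm Z_n$ be independent copies of $\bm Z\in\R^p$, with $\|\ip{\bm Z}{\bv}\|_{(q)}\le2L$ for all unit $\bv$. Fix $s\in[n]$ and put $\Lambda=\max_{|I|\le s}\|\sum_{i\in I}\bm Z_i\bm Z_i^\top\|$. Each of the following holds with probability at least $1-\delta$.
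\begin{enumerate}
\item[(i)] If $q<\infty$, $\|\bm Z\|_2\le M$ and $1\le T\le M\le\sqrt n$, then
\[
\Lambda\le sT^2+C\big(nT^{2-q}+M^2\log^2(n/\delta)\big).
\]
\item[(ii)] If $q=\infty$, then $\Lambda\le C\big(s\log(en/s)+p+\log(1/\delta)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix a level $a>0$. For $\bm\theta\in\R^p$, put
\[
N_a(\bm\theta)=\#\{i:|\ip{\bm Z_i}{\bm\theta}|>a\},\qquad P_a(\bm\theta)=\P(|\ip{\bm Z}{\bm\theta}|>a).
\]
Since $N_a(\bm\theta)$ is binomial, $\E\exp(N_a(\bm\theta)-2nP_a(\bm\theta))\le1$. Let $\Gamma_{\bv}$ be the law $\mathrm{Normal}(\bv,\varsigma^2\bI)$, where $\varsigma^2=a^2/(8M^2\log n)$. By Fubini's theorem and Markov's inequality, $\int e^{N_a-2nP_a}\,d\Gamma_{\bm0}\le1/\delta'$ with probability at least $1-\delta'$.

For unit $\bv$, the Kullback--Leibler divergence of $\Gamma_{\bv}$ from $\Gamma_{\bm0}$ is $1/(2\varsigma^2)$. On the above event, the Donsker--Varadhan inequality gives, for all unit $\bv$,
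\[
\int N_a\,d\Gamma_{\bv}\le2n\int P_a\,d\Gamma_{\bv}+\frac{4M^2\log n}{a^2}+\log\frac1{\delta'}.
\]
By symmetry of the Gaussian law, the left side is at least $N_a(\bv)/2$. On the right side,
\[
\int P_a\,d\Gamma_{\bv}\le\P(|\ip{\bm Z}{\bv}|>a/2)+2e^{-a^2/(8\varsigma^2M^2)}\le(4L/a)^q+2/n.
\]
Consequently,
\begin{equation}\label{eq:level}
a^2N_a(\bv)\lesssim na^{2-q}+M^2\log n+a^2\log(e/\delta').
\end{equation}
Use this at the levels $a=2^lT\le M$, $l\ge0$, with $\delta'=\delta/(1+\log_2n)$. There are at most $1+\log_2n$ such levels. For $|I|\le s$,
\[
\sum_{i\in I}\ip{\bm Z_i}{\bv}^2\le sT^2+\sum_a4a^2N_a(\bv).
\]
The first and third terms of \eqref{eq:level} sum geometrically over the levels, which proves (i).

(ii) For a unit $\bv$ and $|I|=s$, we have $\E\exp\big(\sum_{i\in I}\ip{\bm Z_i}{\bv}^2/(4L^2)\big)\le2^s$. Apply Markov's inequality, with a union bound over at most $(en/s)^s$ sets and a $\frac12$-net of size $5^p$. The norm of a positive semidefinite matrix is at most four times the maximum of its quadratic form on the net.
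\end{proof}

From now on, put $\delta_0=\delta/100$ and $\bz=[z_1;\dots;z_n]$. Let $\bm W=\mathrm{diag}(w_1,\dots,w_n)$ if $q<\infty$, and $\bm W=\bI$ if $q=\infty$. The next lemma gives a sub-Gaussian maximal inequality for heavy-tailed noise, by moving the weights $w_i$ into the matrices.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:mom} hold. Let $\mathcal A$ be a family of at most $N$ matrices in $\R^{r\times n}$ that is determined by the covariates. Suppose that $\max_{\mathcal A}\|\bA\bm W\|\le B$ with probability at least $1-5\delta_0$, for a number $B$. Then, with probability at least $1-29\delta_0$,
\[
\max_{\bA\in\mathcal A}\|\bA\bz\|_2\le C\sigma B\sqrt{r+\log(N/\delta_0)}.
\]
\end{lemma}
\begin{proof}
Delete from $\mathcal A$ the matrices with $\|\bA\|>B$. The new family is still determined by the covariates. Since $\|\bA\|\le\|\bA\bm W\|$, it differs from the old one with probability at most $5\delta_0$. If $q=\infty$, condition on the covariates and apply Lemma~\ref{lem:net} with a union bound.

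Let $q<\infty$, and put $b=C\sigma B\sqrt{r+\log(N/\delta_0)}$ with $C$ large. Given the covariates, let $\bz'$ be an independent copy of $\bz$. Each remaining $\bA$ satisfies $\E\|\bA\bz'\|_2^2\le\sigma^2rB^2$, so $\|\bA\bz'\|_2\le b$ with conditional probability at least $1/2$. Apply this to a matrix that maximizes $\|\bA\bz\|_2$, and note that $\bz-\bz'$ has conditionally independent symmetric entries. We obtain
\begin{align*}
\P\big(\max_{\mathcal A}\|\bA\bz\|_2>3b\big)&\le2\,\P\big(\max_{\mathcal A}\|\bA(\bz-\bz')\|_2>2b\big)\\
&\le4\,\P\big(\max_{\mathcal A}\|\bA\,\mathrm{diag}(\bz)\bm\varepsilon\|_2>b\big),
\end{align*}
where $\bm\varepsilon$ consists of independent random signs. Now $\|\bA\,\mathrm{diag}(\bz)\|\le\sigma\|\bA\bm W\|$. Conditioning on all the data and applying Lemma~\ref{lem:net} to $\bm\varepsilon$ bounds the last probability by $5\delta_0+\delta_0$.
\end{proof}

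\subsection{An event of high probability}

Let $s=\lceil3n\epsilon\rceil$ and $S_j=\{i:|\phi_j(\bx_i)|<\tau\}$. For a parameter $\bb$, the mislabeled samples, and those among them that involve block $j$, are
\[
F=\{i:J_i\ne J_i^\star\},\qquad F_j=\{i\in F:j\in\{J_i,J_i^\star\}\}.
\]
Let $\bA_{\bb}\in\R^{kp\times n}$ have columns $(\bm e_{J_i}-\bm e_{J_i^\star})\otimes\bxi_i$.

\begin{lemma}\label{lem:event}
There is a constant $C_1$ such that the following holds whenever $c$ is small enough and $C$ is large enough in Theorem~\ref{thm:gd}. We have $n\ge kp\vee\log(1/\delta)$, and with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\bH\succeq\frac\lambda2\bI$, $\|\hS\|\le C_1$, and $w_i\|\bxi_i\|_2\le M$ for all $i$;
\item[(b)] $|S_j|\le s$ for all $j$;
\item[(c)] $\|\sum_{i\in I}\bxi_i\bxi_i^\top\|\le C_1n\omega$ whenever $|I|\le2s$;
\item[(d)] $\|\bH^{1/2}(\bo-\bs)\|_2\le C_1\sqrt\lambda\,\cE$;
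\item[(e)] $\|\bA_{\bb}\bz\|_2\le C_1n\sqrt{\omega\lambda}\,\cE'$ for every $\bb$ with $\max_j|F_j|\le2s$.
\end{enumerate}
In the uniform version of the theorem, these hold for all admissible $\bs$, with $\cE'$ in (d).
\end{lemma}
\begin{proof}
Condition \eqref{eq:n} and $M\ge T$ give $n\epsilon\ge C\log(1/\delta)$. In particular $s\le4n\epsilon\le n$. By \eqref{eq:M}, the last claim in (a) fails with probability at most $\delta_0$.

\medskip\noindent\textbf{Proof of (a)--(c) for $q<\infty$: }
Let $\mathcal B$ be the event $w\|\bxi\|_2\le M$, and put $\bm Z=w\bxi\one_{\mathcal B}$. Since $\E[w^q\mid\bx]\le2$, Lemma~\ref{lem:sparse}(i) applies to $\bm Z$. Here $T^{2-q}=\omega$ and $M^2\log^2(n/\delta)\le n\omega\le n$. Splitting a set of size $2s$ into two parts, we obtain
\begin{equation}\label{eq:weighted}
\max_{|I|\le2s}\Big\|\sum_{i\in I}w_i^2\bxi_i\bxi_i^\top\Big\|\lesssim n\omega,
\end{equation}
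except on a further event of probability $\delta_0$. This implies (c).

By H\"older's inequality, every unit $\bv$ satisfies
\[
\E\ip{\bxi}{\bv}^2\one_{\mathcal B^c}\le L^2n^{-(1-2/q)}\le L^2\omega\le\lambda/10.
\]
Hence $\E[\one_{\mathcal B}\one_{\{J_{\bs}(\bx)=j\}}\bxi\bxi^\top]\succeq0.9\bS_j$. Summing traces over $j$ gives $0.9kp\lambda\le M^2$, and so $n\ge kp$ by \eqref{eq:n}.

Apply Lemma~\ref{lem:chernoff} in cell $j$ to the outer products of $\bS_j^{-1/2}\bxi\one_{\mathcal B}$ for the lower bound, and to those of $\bS_j^{-1/2}\bm Z$ for the upper bound. The summands have norm at most $M^2/\lambda$, and $(M^2/\lambda)\log(2kp/\delta_0)\le n/20$ by \eqref{eq:n}. Except on a further event of probability $2\delta_0$, all $j$ satisfy
\begin{equation}\label{eq:sandwich}
\bH_j\succeq\tfrac12\bS_j,\qquad \frac1n\sum_{i:J_i^\star=j}w_i^2\bxi_i\bxi_i^\top\preceq5\bS_j\preceq10\bH_j.
\end{equation}
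This gives (a), with $\|\hS\|\le5L^2$. Finally, the scalar Chernoff bound shows that (b) fails with probability at most $ke^{-n\epsilon}\le\delta_0$, since $n\epsilon\ge C\log^2(n/\delta)$ and $k\le n$.

\medskip\noindent\textbf{Proof of (a)--(c) for $q=\infty$: }
Here $n\ge p/\epsilon\ge kp$. Lemma~\ref{lem:sparse}(ii), used for sets of size $s$ and of size $n$, gives (c) and the bound on $\|\hS\|$, except with probability $2\delta_0$. Let $\mathcal V$ consist of the sets $\{|\phi_j|<\tau\}$ and the sets
\[
V_{j,\bv,a}=\{\bx:J_{\bs}(\bx)=j,\ \ip{\bxi}{\bv}^2>a\}.
\]
For fixed $\bs$, we have $\Pi(2n)\le2k(2en/p)^{2p}$. If $\bs$ varies, each of the two types is a fixed Boolean combination of at most $2k$ half-spaces, so $\Pi(2n)\le2k(2en/p)^{2kp}$. In both cases, \eqref{eq:n} ensures $4\Xi/n\le\epsilon$ in Lemma~\ref{lem:vc}, applied with $\delta_0$.

On the event of that lemma, (b) holds. For unit $\bv$, we have
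\[
\E\big(\ip{\bxi}{\bv}^2-L^2T^2\big)_+\le2L^2e^{-T^2}\le L^2\omega,
\]
and therefore
\[
\bv^\top\bH_j\bv\ge\int_0^{L^2T^2}P_n(V_{j,\bv,a})\,da\ge\tfrac34(\lambda-L^2\omega)-L^2T^2\epsilon\ge\frac\lambda2.
\]

\medskip\noindent\textbf{Proof of (d) and (e): }
In both cases, the statements so far hold with probability at least $1-5\delta_0$. Let $\bA_0$ have columns $\bH^{-1/2}(\bm e_{J_i^\star}\otimes\bxi_i)$, with $\bA_0=\bm0$ if $\bH$ is singular. On the above event, \eqref{eq:oracle} gives $\bH^{1/2}(\bo-\bs)=\bA_0\bz/n$. Also $\|\bA_0\bm W\|^2\le10n$. This follows from \eqref{eq:sandwich} if $q<\infty$, and from $\bA_0\bA_0^\top=n\bI$ if $q=\infty$. Lemma~\ref{lem:noise} with $N=1$ gives (d).

The labeling $(J_i)_{i\le n}$ is determined by which of the inequalities $\ip{\bxi_i}{\bb_j-\bb_l}\ge0$, $j<l$, hold. These are at most $nk^2$ homogeneous linear inequalities in $\bb\in\R^{kp}$. By Sauer's lemma, there are at most $(enk/p)^{kp}\le(en/p)^{2kp}$ labelings. If $\max_j|F_j|\le2s$, then every unit $\bv=[\bv_1;\dots;\bv_k]$ satisfies
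\[
\|\bm W\bA_{\bb}^\top\bv\|_2^2\le2\sum_j\sum_{i\in F_j}W_{ii}^2\ip{\bxi_i}{\bv_j}^2\lesssim n\omega,
\]
by \eqref{eq:weighted} or (c). Lemma~\ref{lem:noise}, applied to the family of these $\bA_{\bb}$, gives (e). The total failure probability is at most $63\delta_0<\delta$.

For the uniform version, let the labeling $(J_i^\star)_{i\le n}$ vary in both families. This multiplies their sizes by at most $(en/p)^{2kp}$.
\end{proof}

\subsection{Local estimates}

The remaining estimates are deterministic. Parts (a) and (d) imply
\begin{equation}\label{eq:orerr}
\|\bo-\bs\|_2\le\sqrt2\,C_1\cE,
\end{equation}
with $\cE'$ in place of $\cE$ in the uniform version.

\begin{lemma}\label{lem:local}
Let (a)--(e) hold, and let $c$ be small enough. There is a constant $C_2$ such that the following holds with $\Delta=C_2\sqrt{\omega/\lambda}\,\cE'$. For every $\bb$ with $\|\bb-\bs\|_2\le10R$,
\begin{equation}\label{eq:linearize}
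\|\nabla\ell(\bb)-\bH(\bb-\bo)\|_2\le\frac\lambda{16}\big(\|\bb-\bo\|_2+\Delta\big).
\end{equation}
Moreover, $r_i=\max_j\ip{\bxi_i}{\bb_j}-\max_j\ip{\bxi_i}{\bs_j}$ satisfies
\begin{equation}\label{eq:resid}
\frac1n\sum_{i=1}^nr_i^2\le2\|\bH^{1/2}(\bb-\bs)\|_2^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $\bh=\bb-\bs$ and $\Lambda=C_1n\omega$, and define
\[
a_i=\ip{\bxi_i}{\bh_{J_i}},\qquad a_i^\star=\ip{\bxi_i}{\bh_{J_i^\star}},\qquad g_i=\ip{\bxi_i}{\bs_{J_i^\star}-\bs_{J_i}}.
\]
Then $r_i=a_i-g_i$. Since $J_i$ and $J_i^\star$ are maximizing indices,
\begin{equation}\label{eq:order}
a_i^\star\le r_i\le a_i,\qquad 0\le g_i\le a_i-a_i^\star.
\end{equation}

We first count the mislabeled samples. Suppose that $g_i\ge\tau$ on a set $I$ of $s$ indices. These indices lie in $F$, so \eqref{eq:order} and (c) give
\[
3n\epsilon\tau^2\le\sum_{i\in I}g_i^2\le2\sum_j\sum_{i\in I}\ip{\bxi_i}{\bh_j}^2\le2\Lambda\|\bh\|_2^2\le200C_1c^2\,n\epsilon\tau^2.
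\]
This is impossible for small $c$. Hence fewer than $s$ indices have $g_i\ge\tau$.

Next, $|\phi_j(\bx_i)|\le g_i$ for $i\in F_j$. Indeed, $\phi_j(\bx_i)=-g_i$ if $j=J_i$, and $0\le\phi_j(\bx_i)\le g_i$ if $j=J_i^\star$. Thus $F_j\subset S_j\cup\{i:g_i\ge\tau\}$, and (b) gives $|F_j|\le2s$. By (c),
\begin{equation}\label{eq:flipenergy}
\sum_{i\in F}\big(a_i^2+(a_i^\star)^2\big)=\sum_j\sum_{i\in F_j}\ip{\bxi_i}{\bh_j}^2\le\Lambda\|\bh\|_2^2.
\end{equation}

We now compare the gradients. By \eqref{eq:oracle}, $n\bH(\bb-\bo)=\sum_i(a_i^\star-z_i)\,\bm e_{J_i^\star}\otimes\bxi_i$. Since $r_i=a_i^\star$ outside $F$,
\[
n\big(\nabla\ell(\bb)-\bH(\bb-\bo)\big)=\sum_{i\in F}\big(r_i\bm e_{J_i}-a_i^\star\bm e_{J_i^\star}\big)\otimes\bxi_i-\bA_{\bb}\bz.
\]
Block $j$ of the sum is a linear combination of $\{\bxi_i\}_{i\in F_j}$. By (c), its squared norm is at most $\Lambda$ times the sum of the squared coefficients. The whole sum therefore has squared norm at most $\Lambda\sum_{i\in F}(r_i^2+(a_i^\star)^2)$. By \eqref{eq:order} and \eqref{eq:flipenergy}, this is at most $2\Lambda^2\|\bh\|_2^2$. Together with (e), we get
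\[
\|\nabla\ell(\bb)-\bH(\bb-\bo)\|_2\le2C_1\omega\|\bh\|_2+C_1\sqrt{\omega\lambda}\,\cE'.
\]
Choose $c$ so that $2C_1\omega\le\lambda/16$. Then \eqref{eq:orerr} and $\omega\le\sqrt{\omega\lambda}$ give \eqref{eq:linearize}.

Finally, \eqref{eq:order} and \eqref{eq:flipenergy} give
\[
\sum_ir_i^2\le\sum_i(a_i^\star)^2+\sum_{i\in F}a_i^2\le n\bh^\top\bH\bh+\Lambda\|\bh\|_2^2.
\]
Since $\Lambda\le n\lambda/2$, this proves \eqref{eq:resid}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gd} and its corollaries}\label{app:gd}

We work on the event of Lemma~\ref{lem:event}. The bounds on $\|\hS\|$ and $\|\bo-\bs\|_2$ are (a) and \eqref{eq:orerr}. For large $C$, the second condition in \eqref{eq:n} gives
\begin{equation}\label{eq:small}
\|\bo-\bs\|_2+\Delta\le R/2.
\end{equation}
Put $\bu^t=\bb^t-\bo$. We show by induction that
\[
\|\bu^t\|_2\le(1-\mu\lambda/4)^t\|\bu^0\|_2+\Delta.
\]
This is clear for $t=0$. If it holds at $t$, then $\|\bb^t-\bs\|_2\le R+2\|\bo-\bs\|_2+\Delta\le2R$, so Lemma~\ref{lem:local} applies. Since $\frac\lambda2\bI\preceq\bH\preceq\frac1\mu\bI$,
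\[
\|\bu^{t+1}\|_2\le\|(\bI-\mu\bH)\bu^t\|_2+\frac{\mu\lambda}{16}\big(\|\bu^t\|_2+\Delta\big)\le\Big(1-\frac{\mu\lambda}4\Big)\|\bu^t\|_2+\frac{\mu\lambda}4\Delta.
\]
This closes the induction and proves \eqref{eq:main}. The uniform version follows in the same way from the uniform version of Lemma~\ref{lem:event}. \qed

\subsection{Proof of Corollary~\ref{cor:sg}}

We first find $\lambda$. Choose $B=C\sqrt{l_\pi}\ge1$ such that $\P(|\ip{\bx}{\bm a}|>B\|\bm a\|_2)\le\pi_{\min}/2$ for all $\bm a$. Let $\bv=[\bm a;\,b]$ be a unit vector. If $\|\bm a\|_2\le1/(2B)$, then $|b|\ge\sqrt3/2$, so $|\ip{\bxi}{\bv}|\ge1/3$ outside an event of probability $\pi_{\min}/2$. Otherwise, Assumption~\ref{as:anti} gives
\[
\ip{\bxi}{\bv}^2\ge\frac{(\pi_{\min}/2)^{1/\zeta}}{4\gamma B^2}
\]
outside such an event. Every cell retains probability at least $\pi_{\min}/2$ after this event is removed. Hence \eqref{eq:lambda} holds with $\lambda=c\pi_\zeta/l_\pi$.

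Take $\epsilon=c'\lambda/l_\pi$ with a small constant $c'$. Then $T^2\asymp l_\pi$ and $\omega\le c\lambda$, and \eqref{eq:R} gives the stated radius. These values serve for all admissible $\bs$, and the assumed sample size implies the uniform version of \eqref{eq:n}. The claim follows from \eqref{eq:main}, the bound $\mu\ge1/C'$, and the triangle inequality. \qed

\subsection{Proof of Corollary~\ref{cor:oracle}}

Fix $\delta$. For $q<\infty$, take $M$ as in the derivation of \eqref{eq:nheavy}. For every $\epsilon$, condition \eqref{eq:margin} holds with $\tau=\tau_0\epsilon^{1/\alpha}$.

First apply Theorem~\ref{thm:gd} with a constant $\epsilon$ for which $\omega\le c\lambda$. This defines $R$, and \eqref{eq:n} holds for large $n$. After $\lfloor t_n/2\rfloor$ steps, the distance to $\bs$ is $O(\sqrt{(p/n)\log(n/p)})$.

Now apply the theorem from this iterate, with $\epsilon$ chosen so that $\omega=\log^{-2}(n/p)$. The new $\epsilon$ and the new radius are bounded below by fixed negative powers of $\log(n/p)$. For large $n$, the iterate therefore lies in the new ball, and the growth conditions on $p$ imply \eqref{eq:n}. At time $t_n$, the first term of \eqref{eq:main} is $o(\sqrt{p/n})$ and the second is $O\big(\sqrt{p/(n\log(n/p))}\big)$. This holds with probability at least $1-2\delta$, and $\delta$ is arbitrary. \qed

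\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Condition on data in the event of Lemma~\ref{lem:event}. Since $n\ge kp\vee\log(1/\delta)$, parts (a) and (d) give
\begin{equation}\label{eq:crude}
\|\bH^{1/2}(\bo-\bs)\|_2\lesssim\sigma,\qquad\|\bo-\bs\|_2\lesssim\sigma/\sqrt\lambda.
\end{equation}
Put $\bu^t=\bb^t-\bo$ and
\[
\nu=\mu\lambda/16,\qquad \iota=\log(3N/\delta),\qquad\Delta_0=\sigma\sqrt{\chi/\lambda},\qquad\Delta_1=\Delta+C_4\Delta_0,
\]
where $C_4\ge1$ is chosen below. We show that the iterates stay below the envelope
\[
\rho_t=4\big((1-\nu)^t\|\bu^0\|_2+\Delta_1\big),\qquad\text{which satisfies}\quad\rho_{t+1}=(1-\nu)\rho_t+4\nu\Delta_1.
\]
If $\rho_0=0$, then $\sigma=0$ and $\bb^0=\bs$, so there is nothing to prove. Otherwise every $\rho_t$ is positive. Since $\mu\lambda/2\le\mu\|\bH\|\le1$, we have $\nu\le1/8$ and $\rho_{t+1}\ge\frac78\rho_t$. By \eqref{eq:small} and the condition on $\chi$, we also have $\rho_t\le8R$.

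In Steps 1 and 2, we condition on the past and suppose that $X:=\|\bu^t\|_2\le\rho_t$. Then Lemma~\ref{lem:local} applies at $\bb^t$. Put $Q=\|\bH^{1/2}\bu^t\|_2^2$ and $b=2\iota/\rho_{t+1}\le3\iota/\rho_t$. With $I_t=\{i_1,\dots,i_m\}$, write $\bu^{t+1}=\bm a+\sum_l\bm Y_l$, where
\[
\bm a=\bu^t-\mu\nabla\ell(\bb^t),\qquad\bm Y_l=-\frac\mu m\big(\bm G_{i_l}(\bb^t)-\nabla\ell(\bb^t)\big).
\]

\medskip\noindent\textbf{Step 1: }We bound the fluctuations. By (a), $\|\bm G_i(\bb^t)\|_2\le M(|r_i|+\sigma)$ and $|r_i|\le M\|\bb^t-\bs\|_2$. Using \eqref{eq:crude}, $M\ge1$, $\lambda\le1$ and $\rho_t\ge\Delta_0$, we obtain
\[
b\|\bm Y_l\|_2\lesssim\frac\chi{\rho_t}\Big(\rho_t+\frac\sigma{\sqrt\lambda}\Big)\le\chi+\sqrt\chi.
\]
Thus $b\|\bm Y_l\|_2\le1$ when $c$ is small. By \eqref{eq:resid} and \eqref{eq:crude}, there is a constant $C_3\ge1$ such that
\[
V:=\sum_l\E\|\bm Y_l\|_2^2\le\frac{\mu^2}{mn}\sum_{i=1}^n\|\bm G_i(\bb^t)\|_2^2\le C_3\frac{\mu^2M^2}m(Q+\sigma^2).
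\]
Take $C_4=96C_3$ and $c\le1/(24C_3)$. Since $\chi\sigma^2=\lambda\Delta_0^2\le\lambda\Delta_0\rho_t$,
\begin{equation}\label{eq:var}
2bV\le\frac{6C_3\chi\mu(Q+\sigma^2)}{\rho_t}\le\frac{\mu Q}{4\rho_t}+\nu C_4\Delta_0.
\end{equation}

\medskip\noindent\textbf{Step 2: }We show that the drift compensates for \eqref{eq:var}. We have $\mu\bH\preceq\bI$ and $Q\ge\lambda X^2/2$. For $X>0$, this gives
\[
\|(\bI-\mu\bH)\bu^t\|_2\le\sqrt{X^2-\mu Q}\le X-\frac{\mu Q}{2X}\le(1-2\nu)X-\frac{\mu Q}{4\rho_t}.
\]
The resulting bound also holds for $X=0$. Combining it with \eqref{eq:linearize} and \eqref{eq:var}, we get
\[
\|\bm a\|_2+2bV\le(1-\nu)X+\nu\Delta_1\le\rho_{t+1}\Big(\frac X{\rho_t}\vee\frac14\Big).
\]
Since $\mu Q\le X^2\le\rho_t^2$, inequality \eqref{eq:var} also gives $2bV\le\rho_t/4+\nu\Delta_1\le\rho_{t+1}/2$. Define $Z_t=\exp(2\iota\|\bu^t\|_2/\rho_t)$. By Lemma~\ref{lem:cosh}, the conditional expectation of $Z_{t+1}$ is at most
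\begin{equation}\label{eq:drift}
e^{b(\|\bm a\|_2+2bV)}+e^{2b^2V}\le\big(Z_t\vee e^{\iota/2}\big)+e^\iota\le Z_t+2e^\iota.
\end{equation}

\medskip\noindent\textbf{Step 3: }Let $t_*$ be the first $t$ with $\|\bu^t\|_2>\rho_t$. Since $Z_0\le e^{\iota/2}$, the bound \eqref{eq:drift} gives $\E Z_{N\wedge t_*}\le3Ne^\iota$. On the event $t_*\le N$, we have $Z_{t_*}>e^{2\iota}$. Hence $\P(t_*\le N)\le3Ne^{-\iota}=\delta$. Outside this event, $\|\bu^t\|_2\le\rho_t$ for all $t\le N$, which is \eqref{eq:sgdmain}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\bx=[u;\,\bv]$ with $u\in\R$ and $\bv\in\R^{d-1}$. The three affine functions of $\bs$ are $u$, $-u$ and $2u-3$. Let $\bm U$ be uniform on $[-1,1]^d$, and put $\varsigma=\pi^{1/(2\zeta)}/100$, so that $\pi\varsigma^2=10^{-4}\lambda_0$. Each covariate law below is a mixture that includes the three components
\[
A_1:\ \bm e_1+\varsigma\bm U,\qquad A_2:\ -\bm e_1+\varsigma\bm U,\qquad A_3:\ 4\bm e_1+\bm U/100.
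\]
The first two have mass $\pi$ each. The third takes the mass not assigned elsewhere, which is at least $1/2$. On $A_j$, function $j$ exceeds the others by at least $0.99$. For an affine function $h(\bx)=\ip{\bm a}{\bx}+b$,
\begin{equation}\label{eq:core}
\E_{A_2}h^2=(b-a_1)^2+\varsigma^2\|\bm a\|_2^2/3.
\end{equation}
This formula and its analogues for $A_1$ and $A_3$ give \eqref{eq:lambda} with $\lambda=c\lambda_0$.

There will be at most five components. One of mass $p_0$ is an independent shift of $\varsigma_0\bm U$, with $\varsigma_0\ge p_0^{1/(2\zeta)}/100$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ \cite{Ba}, so every one-dimensional marginal of $\bm U$ has density at most $1$. The component therefore contributes at most
\[
p_0\big(1\wedge 2\sqrt a/\varsigma_0\big)\le p_0\big(2\sqrt a/\varsigma_0\big)^{2\zeta}\le(200^2a)^\zeta
\]
to the probability in Assumption~\ref{as:anti}. That assumption holds with $\gamma=5^{1/\zeta}200^2$.

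\medskip\noindent\textbf{Proof of (i): }
Let $d=2$, $T_1=T(\epsilon_1)$ and $\tau_1=\epsilon_1^{1/(2\zeta)}$. For small $\pi_0$, we have $T_1\ge100$. Put $\bm x_+=[\tau_1;\,T_1]$, and add the components
\[
B_\pm:\ \pm\bm x_++\tau_1\bm U/100,
\]
each of mass $\epsilon_1$. Assumption~\ref{as:mom} holds because $\epsilon_1T_1^q=1$ for $q<\infty$, and $\epsilon_1e^{T_1^2}=e$ for $q=\infty$.

The true labels of $B_+$ and $B_-$ are $1$ and $2$. We exchange these two labels and fit population least squares to the resulting groups. The third function is unchanged. The second becomes $-u+h(\bx)$, where $h(\bx)=\ip{\bm a}{\bx}+b$ minimizes
\[
\Phi(h)=\pi\,\E_{A_2}h^2+\epsilon_1\E_{B_+}(h-2u)^2.
\]
By symmetry, the first becomes $u+h(-\bx)$.

Since $\pi\varsigma^2=10^{-4}\epsilon_1T_1^2$, the trial function $2\tau_1v/T_1$ shows that
\[
\Phi(h)\le(4+16)10^{-4}\epsilon_1\tau_1^2\le\epsilon_1\tau_1^2/400.
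\]
From \eqref{eq:core}, $\epsilon_1T_1^2\le\pi$ and Jensen's inequality, we deduce
\[
\|\bm a\|_2\le9\tau_1/T_1,\qquad|b|\le10\tau_1/T_1,\qquad|h(\bm x_+)-2\tau_1|\le\tau_1/20.
\]
Since $h(-\bm x_+)=2b-h(\bm x_+)$ and $T_1\ge100$, it follows that $h\ge1.9\tau_1$ on $B_+$ and $h\le-1.7\tau_1$ on $B_-$.

On $B_+$, the second fitted function therefore exceeds the first by at least $3.6\tau_1-2.02\tau_1>0$. It is also positive there, while the third is negative. Symmetrically, the first function is strictly the largest on $B_-$. On the components $A_j$, we have $|h(\pm\bx)|<0.47$, so their labels do not change. The fit thus reproduces the exchanged labels, with strict inequalities on a compact support.

By the strong law of large numbers, the empirical least squares fit $\tilde\bb$ to the same groups converges almost surely to the population fit. For all large $n$, it too reproduces the exchanged labels strictly. Near $\tilde\bb$, the loss is then a positive definite quadratic that is minimized at $\tilde\bb$. So $\tilde\bb$ is a strict local minimizer, and it is fixed by GD and AM. Its loss is positive, because an exact fit on $A_2$ would force the second function to be $-u$. Its distance to $\bs$ is eventually at most $20\tau_1/T_1$, since $2(9^2+10^2)<20^2$.

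Apart from the moment bound, the argument used only $\epsilon_1T_1^2=\lambda_0$ and $T_1\ge100$. Every such pair gives bounded second moments. Letting $T_1\to\infty$ proves the claim for $q=2$.

\medskip\noindent\textbf{Proof of (ii): }
To $A_1,A_2,A_3$ add a component of mass $1/n$, distributed as $[1;\,100n^{1/q}\bm\varepsilon]+\bm U/100$, where $\bm\varepsilon$ is uniform on $\{\pm1\}^{d-1}$. Assumption~\ref{as:mom} holds because $\bm\varepsilon$ and $\bm U$ have sub-Gaussian marginals. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one sample $[u_0;\,\bv_0]$ comes from this component. We condition on this event and on that sample. Then $|u_0-1|\le0.01$ and $\|\bv_0\|_2\ge99n^{1/q}\sqrt{d-1}$.

Put $h(\bx)=u_0\ip{\bv_0}{\bv}/\|\bv_0\|_2^2$, and let $\bb^0$ consist of the functions
\[
u-2h(\bx),\qquad-u+h(\bx),\qquad2u-3.
\]
Then $\|\bb^0-\bs\|_2=\sqrt5\,u_0/\|\bv_0\|_2\le d^{-1/2}$. At the special sample, the three values are $-u_0$, $0$ and $2u_0-3$. The second is the largest and the residual is $-u_0$, so this sample contributes $-u_0^2$ to $n\ip{\nabla\ell(\bb^0)}{\bb^0-\bs}$.

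At all other samples $|h|<0.01$, so their labels are correct. They contribute $4h^2$ on $A_1$, $h^2$ on $A_2$, and nothing on $A_3$. The conditional mean of their total contribution is
\[
\frac{5n\pi\varsigma^2u_0^2}{3\|\bv_0\|_2^2}\le\frac{n\lambda_0}{dn^{2/q}}\cdot\frac{u_0^2}{100}\le\frac{u_0^2}{100}.
\]
By Markov's inequality, $\ip{\nabla\ell(\bb^0)}{\bb^0-\bs}<0$ with overall probability at least $0.99/e>1/3$. In that case a gradient step of any positive length increases the distance to $\bs$.

\medskip\noindent\textbf{Proof of (iii): }
We use Assouad's argument, with only the components $A_1,A_2,A_3$. Put $\vartheta=\sigma/\sqrt{n\lambda_0}\le1/d$. For $\bm\varepsilon\in\{\pm1\}^{d-1}$, replace the first function by $u+\vartheta\ip{\bm\varepsilon}{\bv}$. This changes it by at most $0.01$ on the support, so the labels are unchanged. All these parameters lie within $\vartheta\sqrt d$ of $\bs$.

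If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is $n\pi(2\vartheta)^2\varsigma^2/(6\sigma^2)<10^{-4}$. By Pinsker's inequality, their total variation distance is below $0.01$. Draw $\bm\varepsilon$ uniformly. For any estimator, let $K\le d-1$ count the coordinates of $\bm\varepsilon$ that disagree with the signs of the corresponding estimated coefficients. Then $\E K\ge0.49(d-1)$, and so
\[
\P\big(K\ge(d-1)/5\big)\ge0.29/0.8>1/3.
\]
The same bound holds for some fixed $\bm\varepsilon$. On this event, the error is at least $\vartheta\sqrt K\ge\vartheta\sqrt{d/10}$. \qed

\section{Discussion on the error bound in \cite{KL}}\label{app:KL}

The final error stated in \cite[Theorem 2.1]{KL} is
\[
C'\sigma k\sqrt{k\big(kd\log(n/d)+\log(k/\delta)\big)/n},
\]
with $C'$ independent of $\pi_{\min}$. Apply Theorem~\ref{thm:lower}(iii) with $q=\infty$, $d=2$ and $\sigma=1$. Take $\delta=1/4$ and $n=\lceil\pi^{-K}\rceil$, with a fixed large $K$. For small $\pi$, the sample size condition of \cite{KL} holds, and the common center of the family is an admissible starting point for each of its members. The stated bound would give an error of $O(\sqrt{\log(1/\pi)/n})$ with probability $3/4$. This contradicts the lower bound $(5n\pi^{1+1/\zeta})^{-1/2}$ as $\pi\to0$.

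The discrepancy comes from inequality (b) in Step 3 of that proof, where a curvature of order $\pi_\zeta$ is replaced by the largest cell probability. The line before it gives $\tilde O(\sigma(k/\pi_\zeta)\sqrt{d/n})$, which is the entry in our table. Corollary~\ref{cor:sg} improves this by a factor of $\sqrt{k/\pi_\zeta}$, up to logarithms.

\end{document}
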